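# Exact Finite Sample Confidence Intervals for Ex-post Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The intervals in use for ex-post variance are either large sample approximations or exact only under a prior. This paper asks whether an interval can have exactly its nominal coverage for every volatility path and still have the precision of realized variance. For independent zero-mean Gaussian returns the answer is yes, although each return has its own unknown variance. We prove that there exists a nonrandomized two-sided interval with coverage equal to $1-\alpha$ for all sample sizes and all paths. It agrees to first order with the usual realized variance interval whenever no single variance dominates.

The answer reverses under Gaussian microstructure noise with unknown heteroskedastic variances, however small. Every exact confidence set is then no more informative than the daily return, and at the 95% level its expected length exceeds 132 times the target. If volatility may depend arbitrarily on past returns, exact sets are uninformative.

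Key words: incidental parameters, microstructure noise, realized variance, similar tests, Stein identity

## 1 Introduction

A measure of volatility is most useful when it comes with a reliable statement of its error. For realized variance (RV), developed by Andersen et al. (2003) and Barndorff-Nielsen & Shephard (2002), that statement comes from a central limit theorem. Gonçalves & Meddahi (2009) refine it with the bootstrap. Barndorff-Nielsen et al. (2008) and Jacod et al. (2009) give limit theory under market microstructure noise. In each case the nominal coverage is reached only in the limit.

Griffin, Liu & Maheu (2019) propose exact finite sample inference instead. They give each of the $n$ intraday returns its own variance, place no restriction on the sequence of variances, and take the sum as the target. A Dirichlet process mixture (DPM) pools the variances. Their intervals are exact given the model and prior, and coverage is studied by simulation. This raises the question of whether the prior is needed. Can one interval cover the ex-post variance with probability exactly $1-\alpha$, whatever the volatility path, and be as short as the asymptotic interval?

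Earlier work gives little reason to expect so. Inference on a sum of normal variances has been treated mainly by approximation since Satterthwaite (1946), and Bailly et al. (2026) give recent bounds for his approximation. Healy (1961) obtains exact limits for a variance component by randomization. Burdick & Sielken (1978) combine observations into replicates that have the target variance. With one observation per variance, the only such replicate is the daily return, up to the signs of its terms. Tamano (2026) shows that the ratio of a sample total variance to its population value is not a pivot.

Wijsman (1958) and Linnik (1968) construct tests of constant size in incomplete exponential families by means of differential operators. In our problem the operator has order $n$, and their construction gives no control of power as $n$ grows. Romano & Wolf (2000) and Derumigny et al. (2025) combine efficiency with finite sample coverage of *at least* the nominal level, for means under support or moment bounds.

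We give an answer for the models with and without noise. First, for zero-mean returns without noise or leverage, exact coverage costs nothing to first order. This holds under the Lindeberg condition that makes RV asymptotically normal, and it needs neither smoothness nor clustering of volatility. To our knowledge it is the first result of this kind for a sum of variances none of which can be estimated consistently.

Second, under heteroskedastic Gaussian noise an exact confidence set gains nothing from intraday data. Intervals with coverage of at least $1-\alpha$ still shrink at the optimal rate when the variances are of the usual orders. Equality and inequality in the coverage requirement therefore lead to very different answers. We also show that unrestricted leverage rules out informative exact inference.

Section 2 presents the exact interval. Section 3 treats microstructure noise and Section 4 treats leverage. Section 5 concludes, and the proofs are collected in an appendix.

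## 2 Exact Ex-post Variance Intervals

We first define the model and the coverage requirement. We then explain the construction and state the main results.

### 2.1 Returns and Confidence Sets

Consider a single day with independent intraday returns

$$r_i\sim N(0,\sigma_i^2),\qquad 0<\sigma_i<\infty,\qquad i=1,\dots,n. \tag{1}$$

This is the model of Griffin et al. (2019) with zero mean.<sup>1</sup> The path $\sigma=(\sigma_1,\dots,\sigma_n)$ is an unknown parameter. By conditioning, it may also be any random path that is independent of the return innovations. The target is $V=\sum_i\sigma_i^2$. Define

$$RV=\sum_{i=1}^n r_i^2,\qquad s=\Big(\frac23\sum_{i=1}^n r_i^4\Big)^{1/2},\qquad \kappa=\frac{\max_i r_i^2}{s}.$$

Fix $\alpha\in(0,1)$. Let $Z$ denote a standard normal variable and $z$ its $1-\alpha/2$ quantile. The usual asymptotic interval is $RV\pm zs$. It is justified along any sequence of paths that satisfies the Lindeberg condition

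$$\max_i\sigma_i^4\Big/\sum_{i=1}^n\sigma_i^4\to0. \tag{2}$$

A possibly randomized confidence set $\mathcal C$ has *inclusion function* $a(r,v)=P(v\in\mathcal C\mid r)$, which we take to be jointly measurable. We call $\mathcal C$ *exact* if

$$P_\sigma(V\in\mathcal C)=E_\sigma\, a(r,V)=1-\alpha\quad\text{for every }\sigma. \tag{3}$$

### 2.2 Pooling Without a Prior

Write $y_i=|r_i|$. For a function $h$ on $[0,\infty)^n$ let

$$A_ih(y)=y_i\int_0^{y_i}h(y_1,\dots,y_{i-1},t,y_{i+1},\dots,y_n)\,dt,\qquad A=\sum_{i=1}^nA_i .$$

The next identity is the Gaussian integration by parts of Stein (1981), applied to an antiderivative.

**Lemma 1.** *For bounded measurable $h$, $E_\sigma[Ah]=V\,E_\sigma[h]$.*

The $n$ unknown variances enter only through their sum. Hence $(A-v)h$ can be added to an inclusion function without changing (3).

We start from an exact but imprecise inclusion function based on the daily return. We then choose $h$ by solving the equation of Stein (1972), so that the addition turns it into approximately the indicator of $RV\pm zs$. The Taylor remainder, which ordinarily appears as a coverage error, becomes part of the procedure.

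Two difficulties must be handled uniformly in $n$. The first is that $A_ih$ grows linearly in $y_i$, so that one large return can push the inclusion function outside $[0,1]$. We prevent this by modifying $h$ so that it integrates to zero along every coordinate half-line. The second is that the confidence set should be an interval. We show that a positive inclusion function that vanishes at $0$ and $\infty$ and has total variation below 2 always comes from a random interval.

### 2.3 Ex-post Variance Interval

An interval $[L,U]$ is *equivariant* if multiplying the returns by $c$ multiplies both endpoints by $c^2$.

**Theorem 1.** *For every $n\ge1$ there is an equivariant interval with $0<L<U<\infty$, depending on $(|r_1|,\dots,|r_n|)$ and an independent uniform variable $\xi$, with the following properties.*

*(a) In model (1), $P_\sigma(L\le V\le U)=1-\alpha$ for every $\sigma$.*

*(b) For each $\varepsilon>0$ there is $\kappa_\varepsilon>0$, depending only on $\varepsilon$ and $\alpha$, such that for every $n$ and every $r\neq0$ with $\kappa\le\kappa_\varepsilon$,*

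$$P_\xi\big(|L-(RV-zs)|+|U-(RV+zs)|>\varepsilon s\big)\le\varepsilon .$$

Part (b) makes no assumption on how the returns were generated. The interval is thus asymptotically equivalent to $RV\pm zs$ in any model in which $\kappa\to0$ in probability, with or without drift and leverage. Within model (1) the randomization can be removed.

**Theorem 2.** *For every $n\ge1$ there is an equivariant interval, whose endpoints $0<L<U<\infty$ are Borel functions of $(|r_1|,\dots,|r_n|)$ alone, such that in model (1)*

$$P_\sigma(L\le V\le U)=1-\alpha\quad\text{for every }\sigma .$$

*Along every sequence of paths satisfying (2),*

$$L=RV-zs+o_p(s),\qquad U=RV+zs+o_p(s).$$

The proofs are in the Appendix. The exact quantity is the total coverage. The two tail errors each converge to $\alpha/2$ under (2), but need not be equal at a fixed $n$.

### 2.4 Finite Sample Restrictions

Theorems 1 and 2 are existence results. The constants are not optimized, and the endpoints in Theorem 2 are only shown to be measurable. Some irregularity, and some loss in small samples, cannot be avoided.

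**Proposition 1.** *Consider model (1) with $n\ge2$.*

*(a) No exact interval satisfies $L\ge c\,RV$ almost surely for a constant $c>0$.*

*(b) If $[L,U]$ has coverage at least $1-\alpha$ for every $\sigma$, then under constant volatility*

$$P\big(U\ge V\{1+(K-1)/n\}\big)\ge1-\alpha\sqrt K\qquad\text{for all }K\ge1 .$$

By (a), a nonrandomized equivariant exact interval cannot have a lower endpoint that is positive and continuous on $\mathbb R^n\setminus\{0\}$. Part (a) also shows that the equal-tailed DPM interval, with zero mean and a fixed base measure, does not satisfy (3).<sup>2</sup>

For (b), take 78 five-minute returns, $\alpha=0.05$ and $K=100$. Under constant volatility, every valid interval reaches beyond $2.26V$ at least half of the time. Agreement with $RV\pm zs$ can therefore only be a large sample property.

## 3 Exact Inference Under Microstructure Error

### 3.1 Heteroskedastic Noise

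Griffin et al. (2019) also give the noise in each price its own variance. The observed returns are then

$$\tilde r_i=r_i+\epsilon_i-\epsilon_{i-1},\qquad \epsilon_i\sim N(0,\omega_i^2)\ \text{ for } 1\le i\le n-1, \tag{4}$$

where all $r_i$ and $\epsilon_i$ are independent. We set $\epsilon_0=\epsilon_n=0$, so that $V$ is identified and the daily return $R=\sum_i\tilde r_i$ is $N(0,V)$.<sup>3</sup>

**Theorem 3.** *Let $n\ge2$ and $\bar\omega\in(0,\infty]$. Suppose that in model (4) the set $\mathcal C$ has coverage $1-\alpha$ for all $\sigma$ and all $\omega\in(0,\bar\omega)^{n-1}$. Then for each $v>0$ there is a function $a_v^*:\mathbb R\to[0,1]$ such that*

$$P_{\sigma,\omega}(v\in\mathcal C)=E\,a^*_v(R)\qquad\text{for all }\sigma,\omega .$$

*Consequently the expected Lebesgue measure of $\mathcal C$ is at least*

$$\Big(\frac1{3\alpha^2}-1+\frac{2\alpha}3\Big)V\qquad\text{for all }\sigma,\omega .$$

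For $\alpha=0.05$ the bound exceeds $132V$. It holds at every sampling frequency and for arbitrarily small $\bar\omega$. It also holds at every parameter value, including those with constant volatility and constant noise variance.

### 3.2 Conservative Interval

The loss in Theorem 3 comes from requiring equality in the coverage.

**Theorem 4.** *In model (4) with $n\ge2$ there is a nonrandomized interval with coverage at least $1-\alpha$ for all $\sigma$ and $\omega$. Its length is $O_p(n^{-1/4})$ whenever $n\sigma_i^2$ and $\omega_i^2$ are uniformly bounded away from zero and infinity.*

The interval does not use these bounds. The rate $n^{-1/4}$ is optimal even for constant variances (Gloter & Jacod 2001).

## 4 Leverage

Model (1) excludes feedback from returns to volatility. Unrestricted feedback into the last variance alone is enough to make exact inference uninformative.

**Theorem 5.** *Let $n\ge2$ and $r_i=\sigma_iZ_i$ with independent standard normal $Z_i$. Suppose that $\mathcal C$ covers $V$ with probability $1-\alpha$ whenever $\sigma_1,\dots,\sigma_{n-1}$ are positive constants and $\sigma_n$ is a measurable function of $(r_1,\dots,r_{n-1})$ with at most two positive values. Then $P_\sigma(v\in\mathcal C)=1-\alpha$ for every nonrandom $\sigma$ and every $v>0$.*

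## 5 Conclusion

For zero-mean Gaussian returns with exogenous volatility, exact finite sample inference on ex-post variance needs no prior. It also costs no first order precision when no single variance dominates. With unrestricted heteroskedastic noise, exactness removes all the benefit of intraday data, and a lower bound on coverage is the appropriate requirement.

Two questions remain open. One is whether efficient one-sided bounds can be exact. The other is whether exact intervals can attain the rate $n^{-1/4}$ when the noise variance is unknown but constant.

## Notes

<sup>1</sup>For even $n$, an unknown constant mean can be removed by applying our results to the differences $r_{2i}-r_{2i-1}$, whose variances also sum to $V$. Coverage stays exact, and the asymptotic length grows by a factor of at most $\sqrt2$.

<sup>2</sup>Let $v_0$ be the shape parameter of the inverse gamma base measure. Given any partition, the variance of the cluster that contains the largest absolute return is stochastically larger than $RV/(2nG)$, where $G\sim\text{Gamma}(v_0+n/2,1)$. Each posterior quantile of $V$ is therefore at least a constant times $RV$.

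<sup>3</sup>A set that is exact in a larger model, for example with moving average noise, is exact in (4). Theorem 3 then describes it on this submodel.

## References

Andersen, T. G., Bollerslev, T., Diebold, F. X. & Labys, P. (2003), 'Modeling and forecasting realized volatility', *Econometrica* **71**, 579–625.

Bailly, G., Rapin, F., Swan, Y. & von Sachs, R. (2026), Explicit Gamma-Stein bounds for Satterthwaite's approximation. arXiv:2609.17880.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. & Shephard, N. (2008), 'Designing realized kernels to measure the ex post variation of equity prices in the presence of noise', *Econometrica* **76**, 1481–1536.

Barndorff-Nielsen, O. E. & Shephard, N. (2002), 'Estimating quadratic variation using realized variance', *Journal of Applied Econometrics* **17**, 457–477.

Burdick, R. K. & Sielken, R. L. (1978), 'Exact confidence intervals for linear combinations of variance components in nested classifications', *Journal of the American Statistical Association* **73**, 632–635.

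De Lellis, C. & Székelyhidi, L. (2009), 'The Euler equations as a differential inclusion', *Annals of Mathematics* **170**, 1417–1436.

Derumigny, A., Girard, L. & Guyonvarch, Y. (2025), Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

Gloter, A. & Jacod, J. (2001), 'Diffusions with measurement errors. I. Local asymptotic normality', *ESAIM: Probability and Statistics* **5**, 225–242.

Gonçalves, S. & Meddahi, N. (2009), 'Bootstrapping realized volatility', *Econometrica* **77**, 283–306.

Griffin, J., Liu, J. & Maheu, J. M. (2019), Bayesian nonparametric estimation of ex-post variance. Working paper, September 2019.

Healy, W. C. (1961), 'Limits for a variance component with an exact confidence coefficient', *Annals of Mathematical Statistics* **32**, 466–476.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. & Vetter, M. (2009), 'Microstructure noise in the continuous case: The pre-averaging approach', *Stochastic Processes and their Applications* **119**, 2249–2276.

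Linnik, Yu. V. (1968), *Statistical Problems with Nuisance Parameters*, American Mathematical Society.

Romano, J. P. & Wolf, M. (2000), 'Finite sample nonparametric inference and large sample efficiency', *Annals of Statistics* **28**, 756–778.

Satterthwaite, F. E. (1946), 'An approximate distribution of estimates of variance components', *Biometrics Bulletin* **2**, 110–114.

Stein, C. (1972), 'A bound for the error in the normal approximation to the distribution of a sum of dependent random variables', *Proceedings of the Sixth Berkeley Symposium* **2**, 583–602.

Stein, C. (1981), 'Estimation of the mean of a multivariate normal distribution', *Annals of Statistics* **9**, 1135–1151.

Tamano, S. (2026), Exact ratio pivots for polynomial functions of a Gaussian covariance matrix. arXiv:2608.20223.

Wijsman, R. A. (1958), 'Incomplete sufficient statistics and similar tests', *Annals of Mathematical Statistics* **29**, 1028–1045.

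## 6 Appendix

### 6.1 Notation and Proof of Lemma 1

Let $\varphi_\theta$ be the $N(0,\theta)$ density. Since $\int_t^\infty y\varphi_\theta(y)\,dy=\theta\varphi_\theta(t)$, Fubini's theorem gives $E_\sigma A_ih=\sigma_i^2E_\sigma h$. Summing over $i$ proves Lemma 1. ∎

Below $y\in[0,\infty)^n\setminus\{0\}$, $S=RV$ and $w=(S-v)/s$. From $s^2\le S\max_i y_i^2$ we get

$$s\le S,\qquad s/S\le\kappa,\qquad \max_i y_i^2/S\le\kappa^2 . \tag{5}$$

Put $\langle u\rangle=\max(u,1/u)$. For a $C^1$ function $f$ of $v\in(0,\infty)$ that tends to zero at both ends, let

$$\|f\|=\int_0^\infty|f'(v)|\,dv,\qquad \|f\|_S=\|f\|+\sup_v\,\langle v/S\rangle|f(v)| .$$

Then $\sup|f|\le\|f\|/2$. Norms are always taken in $v$ with $y$ fixed. A function of $(y,v)$ is *invariant* if it is unchanged by $(y,v)\mapsto(cy,c^2v)$ for $c>0$.

Fix $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$ and $\int\zeta(u)\,du/u=1$. Let $\chi(t)=\int_t^\infty\zeta(u)\,du/u$. This function is nonincreasing, equals 1 on $(0,1]$ and vanishes on $[2,\infty)$.

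### 6.2 Adjustments with Mean Zero

**Lemma 2.** *Let $b\in C_c^\infty(0,\infty)$ and $\psi\in C_c^\infty(\mathbb R)$ with $E\psi(Z)=1$, and put*

$$D(y,v)=b(v/S)\{\psi(w)-1\}. \tag{6}$$

*For every $n$ and $\delta\in(0,1/4]$ there is a bounded invariant function $N_\delta(y,v)$ such that $E_\sigma N_\delta(y,V)=0$ for all $\sigma$, and*

$$\|N_\delta-\chi(\kappa/\delta)D\|_S\le C\min(\kappa,\delta)^{1/2}. \tag{7}$$

*The constant $C$ does not depend on $n$, $\delta$ or $y$. The functions $N_\delta$ and $\partial_vN_\delta$ are jointly continuous and vanish for $v/S$ outside a compact subset of $(0,\infty)$, which may depend on $n$. If $n\delta^2\le3/8$ then $N_\delta=0$.*

*Proof.* Constants $C$ depend only on $b$, $\psi$ and $\zeta$. Let

$$g(w)=e^{w^2/2}\int_w^\infty\{\psi(t)-1\}e^{-t^2/2}\,dt,$$

so that $wg-g'=\psi-1$. Because $E\psi(Z)=1$, for large $|w|$ we have

$$g(w)=-\operatorname{sign}(w)\int_0^\infty e^{-|w|t-t^2/2}\,dt .$$

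Hence $g^{(j)}(w)=O(|w|^{-j-1})$, and $g$, $g'$, $g''$ and $wg'$ are bounded and of bounded variation. For $\lambda>0$ define

$$h_\lambda(y,v)=\zeta(\lambda/s)\,s^{-1}b(v/S)\,g(w),\qquad h_\lambda(0,v)=0.$$

This vanishes unless $\lambda/2<s<\lambda$, and $\|h_\lambda\|\le C/\lambda$. Put $\ell=(\delta\lambda)^{1/2}$ and $M=\delta^{-1/2}\ge2$. Then $(M+1)\ell\le2\lambda^{1/2}$.

*Step 1: small returns.* We claim that for $y\in[0,\ell]^n$,

$$(A-v)h_\lambda=\zeta(\lambda/s)D+e_\lambda,\qquad\|e_\lambda\|_S\le C\min(\kappa,\delta)\,\mathbb 1(\lambda/2<s<2\lambda). \tag{8}$$

The operator $A_i$ lowers one coordinate, and so lowers $s^2$ by at most $\delta^2\lambda^2$. All terms in (8) therefore vanish unless $\lambda/2<s<2\lambda$. In that range $\kappa\le2\delta$ and $S-y_i^2\ge S/2\ge\lambda/4$.

Write $h_\lambda=G(S,Q)$ with $Q=s^2$. Then

$$(A-v)h_\lambda=(S-v)G+\sum_iy_i^2\int_0^1\Big[G\big(S-(1-u^2)y_i^2,\;Q-\tfrac23(1-u^4)y_i^4\big)-G(S,Q)\Big]du .$$

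For $S\ge\lambda/4$, both $\partial_S^2G$ and $\partial_QG$ are finite sums of terms $c\,\tilde b(v/S)\tilde g(w)$. Here $c$ is free of $v$ with $|c|\le C\lambda^{-3}$, $\tilde b$ is a fixed function in $C_c^\infty(0,\infty)$, and $\tilde g\in\{g,g',g'',wg'\}$. Their norms are thus at most $C\lambda^{-3}$.

By Taylor's formula the bracket equals $-(1-u^2)y_i^2\,\partial_SG$, up to an error of norm at most $Cy_i^4\lambda^{-3}$. The errors contribute at most $C\lambda^{-3}\sum_i y_i^6\le C\kappa$ in total. Since $\int_0^1(1-u^2)\,du=2/3$, the main term is

$$(S-v)G-Q\,\partial_SG=\zeta(\lambda/s)\Big[b(v/S)\{wg(w)-g'(w)\}+\frac sS\,\frac vS\,b'(v/S)\,g(w)\Big].$$

The first term in this bracket is $D$. The second has norm at most $C\kappa$ by (5). All terms vanish unless $\langle v/S\rangle\le C$, so (8) follows.

*Step 2: large returns.* For a function $f$ of one variable define

$$\Pi f(t)=\begin{cases}f(t),&0\le t\le\ell,\\ -(M\ell)^{-1}\int_0^\ell f,&\ell<t\le(M+1)\ell,\\ 0,&t>(M+1)\ell.\end{cases}$$

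Thus $\int_0^\infty\Pi f=0$. Let $\tilde h_\lambda$ be obtained by applying $\Pi$ to $h_\lambda$ in each of the $n$ coordinates. These operations commute. There are three cases.

If $y\in[0,\ell]^n$, then $(A-v)\tilde h_\lambda=(A-v)h_\lambda$.

If some $y_i>(M+1)\ell$, then $(A-v)\tilde h_\lambda=0$. Indeed $\tilde h_\lambda$ and $A_j\tilde h_\lambda$ for $j\neq i$ vanish by the support of $\Pi$, and $A_i\tilde h_\lambda$ vanishes by the zero integral.

Otherwise let $\mathcal J=\{i:y_i>\ell\}$ and $k=|\mathcal J|\ge1$. Let $Y$ be $y$ with the coordinates in $\mathcal J$ replaced by independent uniform variables on $(0,\ell)$. Then

$$\begin{aligned}
\tilde h_\lambda(y)&=(-M)^{-k}Eh_\lambda(Y),\\
A_i\tilde h_\lambda(y)&=(-M)^{-k}EA_ih_\lambda(Y), && i\notin\mathcal J,\\
A_i\tilde h_\lambda(y)&=(-M)^{1-k}\,y_i\{\ell-(y_i-\ell)/M\}\,Eh_\lambda(Y), && i\in\mathcal J .
\end{aligned}$$

It follows that

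$$(A-v)\tilde h_\lambda(y)=(-M)^{-k}E\Big[(A-v)h_\lambda(Y)-\sum_{i\in\mathcal J}\big\{A_ih_\lambda(Y)+c_ih_\lambda(Y)\big\}\Big], \tag{9}$$

where $c_i=y_i\{(M+1)\ell-y_i\}\in[0,2\lambda]$. By (8) and $\|h_\lambda\|\le C/\lambda$, the norm of (9) is at most $CkM^{-k}$.

The right side of (9) uses $h_\lambda$ only at points $y'\le y$ that differ from $y$ in at most $k+1$ coordinates. Such a point contributes only if $\lambda/2<s(y')<\lambda$. Since every $y_i^2\le4\lambda$, this forces

$$\lambda/2<s(y)\le5\sqrt k\,\lambda,\qquad S(y')\le S(y)\le17k\,S(y'). \tag{10}$$

The second bound shows that (9) has $\|\cdot\|_S$-norm at most $Ck^2M^{-k}$. The first bound and $\max_i y_i^2>\delta\lambda$ give $\delta\le5\sqrt k\min(\kappa,\delta)$. As $M^{-k}\le2^{1-k}\delta^{1/2}$, we obtain

$$\|(A-v)\tilde h_\lambda\|_S\le Ck^3\,2^{-k}\min(\kappa,\delta)^{1/2}. \tag{11}$$

*Step 3: averaging over scales.* Define

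$$N_\delta(y,v)=\int_0^\infty(A-v)\tilde h_\lambda(y,v)\,\frac{d\lambda}\lambda .$$

The substitution $\lambda\mapsto c^2\lambda$ shows that $N_\delta$ is invariant.

By (8), the scales with $\max_i y_i^2\le\delta\lambda$ contribute $\chi(\kappa/\delta)D$ plus an error of $\|\cdot\|_S$-norm at most $C\min(\kappa,\delta)$. By (10), the contributing scales with a given $k\ge1$ have $d\lambda/\lambda$-measure at most $\log(10\sqrt k)$. Summing (11) over $k$ proves (7).

The same bounds give $\int|(A-v)\tilde h_\lambda|\,d\lambda/\lambda\le C$. Each $\tilde h_\lambda$ is bounded, so Lemma 1 and Fubini's theorem give $E_\sigma N_\delta(y,V)=0$.

Since $k\le n$, (10) gives the claim on the support. It also shows that, locally in $y$, only a compact range of $\lambda$ contributes. On that range the integrand and its $v$-derivative are bounded. They are continuous at any given $(y,v)$ for all but finitely many $\lambda$, so dominated convergence gives the stated continuity.

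Finally, $\tilde h_\lambda$ uses $h_\lambda$ only on $[0,\ell]^n$, where $s^2\le\frac23n\delta^2\lambda^2$. It therefore vanishes if $n\delta^2\le3/8$. ∎

### 6.3 Target Inclusion Functions

For $c>1$ let

$$q(u)=\frac{c^2-1}{c^2+1+c(u+1/u)},\qquad q(0)=0.$$

This function is unimodal with maximum $(c-1)/(c+1)<1$, and $\langle u\rangle q(u)$ is bounded away from zero on $(0,\infty)$. The mean $Eq(Z^2)$ is continuous in $c$, with limits 0 and 1 as $c\to1$ and $c\to\infty$. Choose $c$ so that $Eq(Z^2)=1-\alpha$.

Let $R^*=\sum_i\pm y_i$ with independent fair signs, and put

$$a_0(y,v)=E\big[q(R^{*2}/v)\mid y\big],\qquad\bar a(u)=Eq(Z^2/u).$$

Under (1), $R^*\sim N(0,V)$. Hence $E_\sigma a_0(y,V)=1-\alpha$.

**Lemma 3.** *For each $j\ge1$ there are a function $D_j$ of the form (6) and constants $\gamma_j,\kappa_j>0$, not depending on $n$, such that $a_j=a_0+D_j$ satisfies the following whenever $\kappa\le\kappa_j$:*

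$$\|a_j\|\le2-\gamma_j,\qquad a_j(y,v)\ge\gamma_j/\langle v/S\rangle, \tag{12}$$

$$a_j\ge1-1/j\ \text{ if }|w|=z,\qquad a_j\le1/j\ \text{ if }|w|\ge z+1/j. \tag{13}$$

*The function $a_0$ satisfies (12) for all $n$ and $y$, with a constant $\gamma_0>0$.*

*Proof.* We have $\|a_0\|\le2(c-1)/(c+1)<2$. Given $y$, the variable $R^{*2}$ has mean $S$ and second moment at most $3S^2$. The Paley–Zygmund and Markov inequalities give $P(S/4\le R^{*2}\le16S\mid y)\ge1/8$. This proves (12) for $a_0$.

Next we show that

$$\|a_0(y,\cdot)-\bar a(\cdot/S)\|\to0\quad\text{as }\kappa\to0,\text{ uniformly in }n\text{ and }y. \tag{14}$$

Take any sequence with $\kappa\to0$. By (5) and Lindeberg's theorem, $R^*/\sqrt S$ converges in law to $Z$, and we may realize the convergence almost surely. The map $x\mapsto q(x^2/\cdot)$ is bounded in norm. It is continuous in norm at $x\ne0$, because it acts by translation in $\log v$. Dominated convergence proves (14).

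Choose $\psi\in C_c^\infty(\mathbb R)$ even, nonincreasing on $[0,\infty)$ and constant on $[-z,z]$, with $E\psi(Z)=1$. Take its support inside $[-z-1/j,\,z+1/j]$, and so close to $[-z,z]$ that $p=(1-\alpha)\psi(0)$ exceeds $1-1/j$. By continuity $\psi$ is positive slightly beyond $z$, so $p<1$.

Let $b=(1-\eta)\tau\bar a$, where $\tau\in C_c^\infty(0,\infty)$ is unimodal, takes values in $[0,1]$ and equals 1 on $[1/K,K]$. For small $\eta>0$ and large $K$,

$$\|\bar a-b\|<1-p,\qquad b(1)\psi(0)=(1-\eta)p>1-1/j .$$

With this $b$ and $\psi$ in (6),

$$a_j=\{a_0-b(v/S)\}+b(v/S)\psi(w).$$

Let $\kappa\to0$. By (14), the first term eventually has norm below $1-p$, and so is below $1/j$. On the support of $\tau$ it is at least $\eta\bar a-o(1)$, which is eventually bounded away from zero. Elsewhere it equals $a_0$.

The second term is nonnegative and vanishes for $|w|\ge z+1/j$. Since $s/S\to0$, its norm tends to $2(1-\eta)p$ and its value at $|w|=z$ tends to $(1-\eta)p$. As $(1-p)+2p<2$, both (12) and (13) follow. ∎

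### 6.4 Proof of Theorem 1

We may assume $1\ge\gamma_0\ge\gamma_1\ge\cdots$. Let $N_{j,\delta}$ and $C_j$ be the function and constant of Lemma 2 for $D_j$. Choose $\delta_j\in(0,1/4]$, independently of $n$, with

$$\delta_{j+1}\le\delta_j/2,\qquad2\delta_j\le\kappa_j,\qquad(C_1+\dots+C_j)(2\delta_j)^{1/2}\le2^{-j-2}\gamma_j .$$

Define

$$a=a_0+\sum_{j\ge1}\big(N_{j,\delta_j}-N_{j,\delta_{j+1}}\big).$$

For each $n$ the sum is finite. Hence $a$ is invariant and $E_\sigma a(y,V)=1-\alpha$.

Put $\chi_0=1$ and $\chi_j=\chi(\kappa/\delta_j)$. Lemma 2 gives

$$a=\sum_{j\ge0}(\chi_j-\chi_{j+1})a_j+e,\qquad\|e\|_S\le2\sum_{j\ge1}C_j\min(\kappa,\delta_j)^{1/2}.$$

The weights $\chi_j-\chi_{j+1}$ are nonnegative and sum to one. Let $J$ be the number of indices $j\ge1$ with $\kappa<2\delta_j$. Only $j=J$ and $j=J-1$ can have positive weight, and Lemma 3 applies to these indices. Splitting the error sum at $J$ gives

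$$\|e\|_S\le2\sum_{j\ge\max(J,1)}2^{-j-2}\gamma_j\le2^{-\max(J,1)}\gamma_J . \tag{15}$$

By (12) and (15), $a>0$ and $\|a\|<2$ for every $y$.

We now turn $a$ into an interval. With primes denoting derivatives in $v$, let

$$F_1(v)=\int_0^v(a')^++\Big(1-\frac{\|a\|}2\Big)\frac v{v+S},\qquad F_2(v)=\int_0^v(a')^-+\Big(1-\frac{\|a\|}2\Big)\frac v{v+S}. \tag{16}$$

Because $a$ vanishes at both ends, $(a')^+$ and $(a')^-$ each integrate to $\|a\|/2$. Thus $F_1$ and $F_2$ are distribution functions on $(0,\infty)$ with positive continuous densities, and $F_1-F_2=a>0$.

Set $L=F_1^{-1}(\xi)$ and $U=F_2^{-1}(\xi)$. The interval is equivariant and $0<L<U<\infty$. Moreover $P_\xi(L\le v\le U)=a(y,v)$, which proves (a).

As $\kappa\to0$ we have $J\to\infty$, uniformly in $n$. Put $\eta=1/(J-1)$. By (13) and (15), $a\ge1-2\eta$ at $v=S\pm zs$, and $a\le2\eta$ at $v=S\pm(z+\eta)s$. The increments of $F_1$ dominate those of $a$, and the increments of $F_2$ dominate those of $-a$. Each of the events

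$$S-(z+\eta)s\le L\le S-zs,\qquad S+zs\le U\le S+(z+\eta)s$$

therefore has probability at least $1-4\eta$. This proves (b). ∎

### 6.5 Proof of Theorem 2

For $n=1$ use the chi-square interval. For $n\ge2$ we combine the differential operator of Wijsman (1958) with the Baire category method for differential inclusions, as used by De Lellis & Székelyhidi (2009).

*Step 1: reduction to cells.* Let $x_i=r_i^2$ and $\rho=x/S$, and let $\mathsf D$ be the Dirichlet$(\frac12,\dots,\frac12)$ law. Under $\sigma$, the vector $\rho$ has the bounded $\mathsf D$-density

$$p_\sigma(\rho)=\Big(\prod_i\sigma_i^{-1}\Big)\Big(\sum_i\rho_i/\sigma_i^2\Big)^{-n/2},$$

and given $\rho$ we have $S\sum_i\rho_i/\sigma_i^2\sim\chi^2_n$.

A *cell* is a nonempty set $\{\rho:j_i<n\log\rho_i<j_i+1\text{ for all }i\}$, with integers $j_i$, from which the points where some sum $\sum_i\pm\sqrt{\rho_i}$ vanishes have been removed. The cells are open, disjoint and countable in number, and they cover the simplex up to a null set. On each cell, $\sup p_\sigma\le2\inf p_\sigma$ for every $\sigma$. Fix a cell $\Gamma$ and let $\mathsf D_\Gamma$ be $\mathsf D$ conditioned on it.

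Call a pair of functions $F_1>F_2$ on $\Gamma\times(0,\infty)$ *regular* if each $F_k(\rho,\cdot)$ is a distribution function on $(0,\infty)$, the functions $F_k$ and $\partial_tF_k$ are jointly continuous, and $\partial_tF_k>0$. The pair (16), written in terms of $t=v/S$, is regular. This follows from Lemma 2 and the fact that $a_0$ is continuous in norm away from the removed points.

A regular pair defines the law $\mu$ of $(\rho,F_1^{-1}(\rho,\xi),F_2^{-1}(\rho,\xi))$, with $\rho\sim\mathsf D_\Gamma$, on the Polish space

$$\mathcal E=\Gamma\times\{(l,u):0<l<u<\infty\}.$$

Let $\mu_0$ be the law given by (16). The contribution of $\Gamma$ to the coverage of $[lS,uS]$ is $\mathsf D(\Gamma)c_\sigma(\mu)$, where

$$c_\sigma(\mu)=\int p_\sigma(\rho)\,P_\sigma(l\le V/S\le u\mid\rho)\,d\mu .$$

The integrand is bounded and continuous.

Let $\mathcal X_0$ consist of the laws of regular pairs with $c_\sigma(\mu)=c_\sigma(\mu_0)$ for all $\sigma$. Let $\mathcal X$ be its weak closure among the probability measures on $\mathcal E$. Then $\mathcal X$ is completely metrizable. Each of its elements has first marginal $\mathsf D_\Gamma$ and the same values $c_\sigma$ as $\mu_0$.

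For $\mu\in\mathcal X$, let $F_1$ and $F_2$ be the conditional distribution functions of $l$ and $u$ given $\rho$. Measure the amount of randomization by

$$I(\mu)=\sum_{k=1}^2\iint F_k(1-F_k),$$

where double integrals are taken against $e^{-t}\,dt\,d\mathsf D_\Gamma$. Testing against continuous compactly supported functions shows that weak convergence of $\mu$ implies weak $L^2$ convergence of $F_k$. Hence $I$ is upper semicontinuous. If $I(\mu)=0$, then $l$ and $u$ are almost surely Borel functions of $\rho$.

*Step 2: oscillations that preserve coverage.* By scaling it suffices to consider $V=1$. Then $t=1/S$, and $(\rho,t)$ are smooth coordinates for $x\in(0,\infty)^n$. The density of $x$ is proportional to $\prod_i x_i^{-1/2}e^{-\lambda_ix_i}$, with $\lambda_i=1/(2\sigma_i^2)$. The polynomial

$$\mathcal P(\lambda)=2\prod_i\lambda_i-\sum_i\prod_{j\ne i}\lambda_j=2(1-V)\prod_i\lambda_i$$

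vanishes when $V=1$. For $B\in C_c^\infty(\Gamma\times(0,\infty))$ and an integer $m\ge1$, put

$$f_m[B]=\Big(\prod_j x_j^{1/2}\Big)\,\mathcal P(\partial_x)\operatorname{Re}\frac{B\,e^{\mathrm im\rho_1}}{2(\mathrm im)^n\prod_j\big(x_j^{1/2}\,\partial\rho_1/\partial x_j\big)} .$$

None of the derivatives $\partial\rho_1/\partial x_j$ vanishes. Integration by parts gives $E_\sigma f_m[B]=0$ whenever $V=1$.

By Leibniz's rule,

$$f_m[B]=B\cos(m\rho_1)+\sum_{j=1}^nm^{-j}\operatorname{Re}\big(d_je^{\mathrm im\rho_1}\big),$$

where the $d_j$ are smooth, independent of $m$ and supported in the support of $B$. The remainder and its $t$-derivative are $O(1/m)$, because $\partial_t$ does not act on $\rho_1$.

*Step 3: reducing the randomization.* Take $\mu\in\mathcal X_0$ with regular pair $(F_1,F_2)$. Choose $\phi\in C_c^1(0,1)$ with $|\phi'|\le1/2$ and $\phi(u)$ uniformly close to $u(1-u)/2$. Choose $\tau\in C_c(\Gamma)$ with values in $[0,1]$ and close to 1 in $L^2(\mathsf D_\Gamma)$. Put $B_k=\tau\,\phi(F_k)$. By the Cauchy–Schwarz inequality we can arrange that

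$$\sum_k\iint B_k^2\ge I(\mu)^2/16 .$$

By Dini's theorem, $F_k$ tends to 0 and 1 uniformly on the support of $\tau$. Hence $B_k$ has compact support.

Mollify $B_k$ to smooth functions $B_{k,m}$, supported in a fixed compact set $\mathcal K$, that converge uniformly to $B_k$ together with their $t$-derivatives. If the mollification scale tends to zero slowly enough, Step 2 gives

$$F_k^m:=F_k+f_m[B_{k,m}]=T_{\rho,m}\circ F_k+o(1),\qquad T_{\rho,m}(u)=u+\tau(\rho)\cos(m\rho_1)\phi(u).$$

The error is supported in $\mathcal K$, and both it and its $t$-derivative are uniformly $o(1)$.

The map $T_{\rho,m}$ is a bijection of $[0,1]$ with derivative at least $1/2$. On $\mathcal K$, both $\partial_tF_k$ and $F_1-F_2$ are bounded away from zero. So $(F_1^m,F_2^m)$ is regular for large $m$, and by Step 2 its law $\mu_m$ belongs to $\mathcal X_0$.

Under $\mu$, the conditional joint distribution function of $(l,u)$ is $H=\min\{F_1(\rho,t),F_2(\rho,t')\}$. Under $\mu_m$ it is $T_{\rho,m}\circ H+o(1)$. The Riemann–Lebesgue lemma now gives $\mu_m\to\mu$ weakly, and

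$$I(\mu_m)\to I(\mu)-\tfrac12\sum_k\iint B_k^2\le I(\mu)-I(\mu)^2/32 .$$

Let $O$ be a nonempty open subset of $\mathcal X$, and let $d$ be the infimum of $I$ over $O\cap\mathcal X_0$. The last display gives $d\le d-d^2/32$, so $d=0$. The open sets $\{I<1/j\}$ are therefore dense. By Baire's theorem, $\{I=0\}$ is dense in $\mathcal X$.

*Step 4: precision.* With $L=lS$ and $U=uS$, the loss

$$\Lambda=\min\big\{1,\ \big(|L-S+zs|+|U-S-zs|\big)/s\big\}$$

is a bounded continuous function of $(\rho,l,u)$. On each cell choose $\mu\in\mathcal X$ with $I(\mu)=0$ and $\int\Lambda\,d\mu\le\int\Lambda\,d\mu_0+1/n$. Use $[S/2,2S]$ on the remaining null set. This defines a nonrandomized equivariant interval.

The interval is exact, because the contribution of every cell to the coverage is unchanged. Since $p_\sigma$ varies by a factor of at most 2 on each cell, for every $\sigma$

$$E_\sigma\Lambda\le2E_\sigma\Lambda_0+2/n,$$

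where $\Lambda_0$ is the loss of the interval in Theorem 1.

Condition (2) implies $n\to\infty$ and $\sum_i\sigma_i^8=o\{(\sum_i\sigma_i^4)^2\}$. Chebyshev's inequality then gives $s^2/(2\sum_i\sigma_i^4)\to1$ in probability. Also $E\max_i r_i^8\le105\sum_i\sigma_i^8$, so $\kappa\to0$ in probability. Theorem 1(b) gives $E_\sigma\Lambda_0\to0$, and hence $E_\sigma\Lambda\to0$. ∎

### 6.6 Proof of Proposition 1

(a) Fix $v>0$. If $L\ge c\,RV$, then $a(\cdot,v)$ vanishes almost everywhere outside a bounded set. Put $\sigma_1^2=\tau$ and $\sigma_2^2=d-\tau$, and fix $d$ and the other variances so that $V=v$. The function

$$G(\tau)=\int a(r,v)\exp\Big\{-\frac{r_1^2}{2\tau}-\frac{r_2^2}{2(d-\tau)}\Big\}\prod_{i\ge3}\varphi_{\sigma_i^2}(r_i)\,dr$$

is holomorphic on $\mathbb C\setminus\{0,d\}$ and bounded near infinity. Exactness gives $G(\tau)^2=4\pi^2(1-\alpha)^2\tau(d-\tau)$ on $(0,d)$, and hence on the whole domain. This contradicts boundedness.

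(b) Start from constant volatility and multiply $\sigma_1^2$ by $K$. The target becomes $V'=V\{1+(K-1)/n\}$, and under the new law $P(U<V')\le\alpha$. The old density is at most $\sqrt K$ times the new one, which gives the result. ∎

### 6.7 Proof of Theorem 3

With $\theta_i=\sigma_i^2$ and $\nu_i=\omega_i^2$, the covariance matrix of $\tilde r$ has quadratic form

$$\sum_{i=1}^n\theta_iu_i^2+\sum_{i=1}^{n-1}\nu_i(u_i-u_{i+1})^2 .$$

Let $\mathcal O$ be the open convex set of all real $(\theta,\nu)$ for which this form is positive definite. Fix $v>0$, and let $\beta(\theta,\nu)\in[0,1]$ be the expectation of $a(\cdot,v)$ under the corresponding centered Gaussian law. The function $\beta$ is real analytic on $\mathcal O$. It equals $1-\alpha$ on a relatively open subset of $\mathcal H=\mathcal O\cap\{\sum_i\theta_i=v\}$, and therefore on all of $\mathcal H$.

Fix $i<n$ and write

$$X=\partial_{\theta_i},\qquad T=\partial_{\theta_i}-\partial_{\theta_{i+1}},\qquad W=\partial_{\nu_i}.$$

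On the Gaussian density these act as $\frac12\partial_i^2$, $\frac12(\partial_i^2-\partial_{i+1}^2)$ and $\frac12(\partial_i-\partial_{i+1})^2$, where $\partial_i$ is the derivative in the $i$th return. Thus $T+W$ acts as $\partial_i(\partial_i-\partial_{i+1})$, and

$$4WX\beta=(T+W)^2\beta\quad\text{on }\mathcal O. \tag{17}$$

The directions $T$ and $W$ are tangent to $\mathcal H$. Iterating (17) gives

$$4^kW^kX^k\beta=(T+W)^{2k}\beta=0\quad\text{on }\mathcal H,\qquad k\ge1 .$$

On the part of $\mathcal H$ where all coordinates are positive, $X^k\beta$ is therefore a polynomial in $\nu_i\in(0,\infty)$ when the other coordinates are fixed. Conditioning on the latent return $r_i$ gives

$$|X^k\beta|\le\int|\partial_{\theta_i}^k\varphi_{\theta_i}(x)|\,dx,$$

and this bound does not depend on $\nu_i$. The polynomial is thus constant.

Hence $X^kW\beta=0$ on this part of $\mathcal H$ for every $k\ge0$. Since $X$ is transversal to $\mathcal H$, analyticity gives $W\beta=0$ throughout $\mathcal O$. Equation (17) then gives $T^2\beta=0$.

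Now fix positive $(\theta,\nu)$ and a real number $\tau$. We have

$$|\tau(u_i^2-u_{i+1}^2)|\le\nu_i(u_i-u_{i+1})^2+\frac{\tau^2}{4\nu_i}(u_i+u_{i+1})^2 .$$

Once $\nu_i$ is large enough, replacing $(\theta_i,\theta_{i+1})$ by $(\theta_i+\tau,\theta_{i+1}-\tau)$ therefore stays within $\mathcal O$. This replacement changes $\beta$ by $\tau\,T\beta$, and $T\beta$ does not depend on $\nu_i$. So $|\tau\,T\beta|\le1$ for every $\tau$, which gives $T\beta=0$. As $i$ was arbitrary, $\beta$ equals a continuous function $\bar\beta(V)$ of $V$ alone at all positive parameters.

Take $\theta_1=V$ and set all other coordinates equal to $\eta>0$. Conditioning on $r_1$ gives

$$\bar\beta(V+(n-1)\eta)=\int a_\eta(x)\,\varphi_V(x)\,dx,$$

where $a_\eta$ takes values in $[0,1]$ and does not depend on $V$. Let $a_v^*$ be a weak-star subsequential limit of $a_\eta$ in $L^\infty(\mathbb R)$ as $\eta\to0$. Then $\bar\beta(V)=\int a_v^*\varphi_V$ for all $V$, which is the first claim.

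For $v\ge V$ we have $\varphi_V\le(v/V)^{1/2}\varphi_v$, while $\int(1-a_v^*)\varphi_v=\alpha$. Hence $P(v\notin\mathcal C)\le\alpha(v/V)^{1/2}$. By Fubini's theorem the expected measure of $\mathcal C$ is at least

$$V\int_1^{\alpha^{-2}}(1-\alpha\sqrt u)\,du=\Big(\frac1{3\alpha^2}-1+\frac{2\alpha}3\Big)V .\qquad∎$$

### 6.8 Proof of Theorem 4

We use pre-averaged returns, as in Jacod et al. (2009). Let $K=\lceil\sqrt n\rceil$ and $d=1-\cos\{\pi/(2K)\}$. For integers $j$ put

$$g_j(i)=\cos\Big\{\frac{\pi(i-jK)}{2K}\Big\}\,\mathbb 1(|i-jK|\le K),$$

$$T_j=\sum_{i=1}^ng_j(i)\tilde r_i=\sum_{i=1}^ng_j(i)r_i+\sum_{i=1}^{n-1}\{g_j(i)-g_j(i+1)\}\epsilon_i .$$

Discard the $T_j$ that vanish identically. Since $\sum_jg_j(i)^2=1$ and $\sum_j\{g_j(i)-g_j(i+1)\}^2=2d$,

$$\sum_j\operatorname{var}(T_j)=V+2d\sum_i\omega_i^2,\qquad\sum_i\operatorname{var}(\tilde r_i)=V+2\sum_i\omega_i^2 .$$

It follows that

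$$(1-d)V=\sum_j\operatorname{var}(T_j)-d\sum_i\operatorname{var}(\tilde r_i). \tag{18}$$

The $T_j$ with indices of the same parity involve disjoint sets of the $r_i$ and $\epsilon_i$, so they are independent. The same is true of the $\tilde r_i$. Splitting by parity writes (18) in terms of four sums, each of which is the target in a model of the form (1).

Apply Theorem 2 to each sum at level $1-\alpha/4$, and combine the four intervals through (18). By Bonferroni's inequality the coverage is at least $1-\alpha$.

Under the stated bounds, the number of the $T_j$ is of order $\sqrt n$. Their variances are $O(n^{-1/2})$, and all but a bounded number are of exactly that order. The variances of the $\tilde r_i$ are of order one. Condition (2) therefore holds for all four sums. The first two intervals have length $O_p(n^{-1/4})$. The other two have length $O_p(n^{1/2})$ and are multiplied by $d=O(1/n)$. ∎

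### 6.9 Proof of Theorem 5

Write $r'=(r_1,\dots,r_{n-1})$ and $\Phi(r',x,v)=E\,a\big((r',\sqrt x\,Z),v\big)$, where the expectation is over $Z$.

Fix $0<x<v$ and $t>0$, and let the first $n-1$ variances sum to $v-x$. Let $\sigma_n^2=x+t$ when $r'$ lies in a Borel set $B$, and $\sigma_n^2=x$ otherwise. The coverage is the same for every $B$, so

$$\Phi(r',x+t,v+t)=\Phi(r',x,v)\quad\text{for Lebesgue almost every }r'.$$

Now fix arbitrary $\sigma_1,\dots,\sigma_{n-1}$ and let $\beta(x,v)=E\,\Phi(r',x,v)$. Then $\beta(x+t,v+t)=\beta(x,v)$ for $0<x<v$ and $t>0$. By analyticity in $x$, this holds for all $x>0$. For any $x,x'>0$ it follows that

$$|\beta(x,v)-\beta(x',v)|=|\beta(x+t,v+t)-\beta(x'+t,v+t)|\le\int|\varphi_{x+t}-\varphi_{x'+t}| .$$

The right side tends to zero as $t\to\infty$, so $\beta$ does not depend on $x$. By the shift identity it does not depend on $v$ either. Its value when $v$ is the true ex-post variance is $1-\alpha$. ∎
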